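\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bPhi}{{\bf\Phi}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bI}{{\bf I}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\PTc}{\mathcal P_{T^\perp}}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\Pg}{\mathcal P_\Gamma}
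\newcommand{\UV}{\mathcal U\diamond_{\bPhi}\mathcal V^H}
\newcommand{\nn}[1]{\|#1\|_{\textup{TTNN}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sd}{\partial(\cL_0)}

\title{\Large\bf The Recovery Threshold of Robust Tensor Completion\\ by Transformed Tensor SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the convex program of Song, Ng and Zhang for recovering an $n_1\times n_2\times n_3$ tensor from a random set of entries, a fraction $\gamma$ of which are corrupted. The known guarantees are sufficient conditions that rest on standard and joint incoherence. We replace these assumptions by one number $\kappa$, the minimum of an explicit convex function over the subgradients of the transformed nuclear norm at the tensor, and we prove a converse for each individual tensor. For every nonzero tensor and every $\gamma<1/2$, the program fails with constant probability, for all penalty parameters, at sampling rates below $c\kappa/(1-2\gamma)^2$. For the Fourier and cosine transforms it succeeds with high probability above $C\kappa\log N/(1-2\gamma)^2$, where $N=\max(n_1,n_2)n_3$. Both ends of this range are attained. We also give guarantees for arbitrary unitary transforms. For $n\times n\times n_3$ tensors with random positive semidefinite Fourier slices, the admissible tubal rank rises from at most order $\sqrt{n/n_3}$ to order $n/\log N$.
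\end{abstract}

\section{Introduction}

Videos, hyperspectral images and families of covariance matrices are naturally stored as third-order tensors. Such data often have missing entries, and some of the recorded entries are grossly wrong. Robust tensor completion asks for the recovery of a low-rank tensor from these observations.

For an $n\times n$ matrix of rank $r$, the usual method minimizes the nuclear norm plus a multiple of the $\ell_1$ norm \cite{CLMW,CJSC}. Li \cite{Li} proved that it corrects a small constant fraction of errors from $O(\mu rn\log^2n)$ entries. Here $\mu$ controls both the row norms of the singular vector matrices ${\bf U},{\bf V}$ (standard incoherence) and the entries of ${\bf UV}^H$ (joint incoherence). Local versions of both conditions are used in \cite{ZZL}. When there are no corruptions, Chen \cite{Chen} removed joint incoherence, Ding and Chen \cite{DC} reduced the logarithmic factor, and Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently reached the optimal order $\mu rn\log n$. When there are corruptions, a reduction from the planted clique problem \cite{Chen} indicates that joint incoherence cannot simply be deleted. It is nevertheless very restrictive: it excludes every positive semidefinite matrix of rank much larger than $\sqrt n$.

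The tensor singular value decomposition (SVD) was introduced for the Fourier transform in \cite{KM} and for general transforms in \cite{KKA}. In the Fourier case, recovery guarantees were given by Zhang and Aeron \cite{ZA} for completion, by Lu et al.\ \cite{Lu} for robust principal component analysis, and by Jiang and Ng \cite{JN} for robust completion. Song, Ng and Zhang \cite[Theorem 2]{SNZ} treated robust completion under an arbitrary unitary transform. Their theorem asserts exact recovery for tubal rank $r\le c\min(n_1,n_2)/(\mu\log^2N)$ and a sufficiently small corruption rate. Further results for general transforms are in \cite{LZ,SNZ2}. All of these guarantees that allow corruptions assume joint incoherence, and none of them says when the program fails on a given tensor.

Our aim is to find the quantity that decides whether a given tensor is recovered. The contributions are as follows.
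(i) We define a parameter $\kappa$ by a convex minimization over all subgradients at the tensor. For the Fourier and cosine transforms, it determines the required sampling rate of \emph{every} tensor, at every corruption rate below $1/2$, up to a factor $O(\log N)$ (Theorem \ref{main}). No assumption on rank or incoherence is made. To our knowledge this is new for matrices as well.
(ii) For every unitary transform, we show that any subgradient, even one on the relative boundary of the subdifferential, can replace $\UV$ in the joint incoherence condition (Theorem \ref{suff}). The special choice $\UV$ already improves \cite[Theorem 2]{SNZ} by a logarithmic factor and extends it to all $\gamma<1/2$.
(iii) We show that other subgradients give polynomial gains for positive semidefinite slices, and that both bounds in (i) are attained.

Section \ref{sec2} recalls the transformed tensor SVD and defines $\kappa$. Section \ref{sec3} states the recovery results, Section \ref{sec4} gives examples, and Section \ref{sec5} concludes. The proofs are collected in the appendices.

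\subsection{Notation and Preliminaries}

All tensors belong to $\C^{n_1\times n_2\times n_3}$. We put
\[
n=\max(n_1,n_2),\qquad n_{(2)}=\min(n_1,n_2),\qquad N=nn_3,\qquad \ell=\log N,
\]
and assume $N\ge3$. An index $(i,j,k)$ is abbreviated to $a$, and $e_a$ is the corresponding unit tensor. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise. The largest Frobenius norm of a horizontal slice $\cA(i,:,:)$ or a lateral slice $\cA(:,j,:)$ is $\|\cA\|_{\infty,2}$. The projection $\PO$ sets the entries outside $\Omega$ to zero. We write $\Omega\sim\mathrm{Ber}(\rho)$ if each index belongs to $\Omega$ independently with probability $\rho$. The letters $C,c$ denote positive universal constants that may change from line to line.

\section{Transformed Tensor SVD and Subgradients}\label{sec2}

Fix a unitary matrix $\bPhi\in\C^{n_3\times n_3}$. The transformed slices of a tensor $\cA$ are
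\[
\hat\cA^{(t)}=\sum_k\bPhi_{tk}\,\cA(:,:,k),\qquad t=1,\dots,n_3.
\]
The product $\diamond_\bPhi$ and the conjugate transpose act slice by slice in this representation. The tubal rank $r$ is the largest rank of a transformed slice. Matrix SVDs of the slices give the skinny transformed tensor SVD, whose factors $\mathcal U,\mathcal V$ have transformed slices with $r$ orthonormal columns \cite{KKA,SNZ}. The transformed tubal nuclear norm and the spectral norm,
\[
\nn\cA=\sum_t\|\hat\cA^{(t)}\|_*,\qquad \|\cA\|=\max_t\|\hat\cA^{(t)}\|,
\]
are dual to each other. Hence the subdifferential of $\nn\cdot$ at $\cL_0\ne0$ is the compact convex set
\[
\sd=\{\cY:\ \|\cY\|\le1,\ \re\ip\cY{\cL_0}=\nn{\cL_0}\}.
\]
It contains $\UV$, where $\mathcal U,\mathcal V$ are the factors of $\cL_0$.

\begin{definition}
For $0\le\gamma<1/2$, the subgradient coherence of $\cL_0\neq0$ is
\begin{equation}\label{kappa}
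\kappa_\gamma(\cL_0)=\min_{\cY\in\sd}\left\{\gamma n\|\cY\|_\infty^2+\frac{\|\cY\|_{\infty,2}^2}{n_3}+\frac{\|\cY\|_\infty}{\sqrt{n_3}}\right\}.
\end{equation}
\end{definition}

The transform enters our bounds through
\[
\phi=\max_{t,k}|\bPhi_{tk}|,\qquad K=n_3\phi^2,\qquad
\beta=\max_k\max_{\|y\|_\infty\le1}\sum_t|\bPhi_{tk}|^2|(\bPhi y)_t|^2 .
\]
We have $1\le\beta\le K\le n_3$, where the first inequality follows by averaging over sign vectors $y$. The Fourier and Hadamard transforms have $K=1$, and the cosine transform has $K\le2$. If every row of $\bPhi$ has at most $d$ nonzero entries, then $\beta\le d$ by Cauchy--Schwarz. This covers the identity and one-level wavelet transforms with filter length $d$. For the full Haar transform each term of the sum is at most one, so $\beta\le1+\log_2n_3$.

A minimizer in \eqref{kappa} may have singular values close or equal to one outside the singular spaces of $\cL_0$. It then leaves no room for the perturbations that a dual certificate must absorb. We therefore attach the tangent space to the subgradient, in analogy with the extended support used in sparse regularization \cite{DP}.

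\begin{definition}\label{defT}
Let $\cY\in\sd$. Let $\bP_t$ and $\bQ_t$ be the orthogonal projections onto the spans of the left and the right singular vectors of $\hat\cY^{(t)}$ with singular values larger than $1/2$. Let $\PTc\cH$ be the tensor with transformed slices $(\bI-\bP_t)\hat\cH^{(t)}(\bI-\bQ_t)$, let $\PT\cH=\cH-\PTc\cH$, and put
\[
\vartheta(\cY)=\max_{i,j,k}\sum_t|\bPhi_{tk}|^2\big((\bP_t)_{ii}+(\bQ_t)_{jj}\big).
\]
\end{definition}

\begin{lemma}\label{geom}
For every $\cY\in\sd$ and every tensor $\cH$,
\begin{equation}\label{subgrad}
\nn{\cL_0+\cH}\ge\nn{\cL_0}+\re\ip\cY\cH+\tfrac12\nn{\PTc\cH}.
\end{equation}
Moreover, $\max_a\|\PT e_a\|_F^2\le\vartheta(\cY)\le8\min\{\phi^2\|\cY\|_{\infty,2}^2,\ \beta n\|\cY\|_\infty^2\}$.
\end{lemma}

The proof is in Appendix A.

\section{Recovery Results by Subgradient Coherence}\label{sec3}

Let $\cL_0\ne0$ be a fixed tensor and let $\Omega\sim\mathrm{Ber}(\rho)$, $0<\rho\le1$, be the observed set. Each element of $\Omega$ belongs to the corrupted set $\Lambda$ independently with probability $\gamma$, and the error $\cE_0$ is supported in $\Lambda$. The program studied in \cite{SNZ} is
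\begin{equation}\label{prog}
\min_{\cL,\cE}\ \nn\cL+\lambda\|\cE\|_1\quad\text{s.t.}\quad\PO(\cL+\cE)=\PO(\cL_0+\cE_0).
\end{equation}
We say that \emph{recovery is exact} if, for every $\cE_0$ supported in $\Lambda$, the pair $(\cL_0,\cE_0)$ is the unique minimizer. The values of the errors may thus be chosen after $\Omega$ and $\Lambda$ are drawn. ``With high probability'' means with probability at least $1-CN^{-18}$. With a small universal constant $c_0$, set
\[
B_*=\sqrt{K\gamma\rho(n+\ell)}+\phi\ell,\qquad\lambda_*=c_0/B_*.
\]
Our main result is the following.

\begin{theorem}\label{main}
Let $\bPhi$ be unitary, $\cL_0\ne0$ and $0\le\gamma<1/2$.
\begin{itemize}
\item[(i)] If $(1-2\gamma)^2\rho\ge CK\kappa_\gamma(\cL_0)\log N$, then recovery with $\lambda=\lambda_*$ is exact with high probability.
\item[(ii)] If $(1-2\gamma)^2\rho\le\kappa_\gamma(\cL_0)/6000$, then there is a fixed tensor $\cS$ such that, for $\cE_0=\mathcal P_\Lambda\cS$, with probability at least $1/3$ the pair $(\cL_0,\cE_0)$ is not a minimizer of \eqref{prog} for any $\lambda>0$.
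\end{itemize}
\end{theorem}

Note that $\lambda_*$ does not depend on $\cL_0$. For bounded $K$, tuning $\lambda$ with full knowledge of $\cL_0$ and of the data therefore saves at most a factor $O(\log N)$ in the number of samples. Part (i) follows from part (b) of the next theorem, which has no logarithm on the leading term when $\ell\le n$. Part (a) does not involve $K$.

\begin{theorem}\label{suff}
There are universal constants $c_0,C_0>0$ with the following property. Let $\bPhi$ be unitary, $\cL_0\neq0$, $0\le\gamma<1/2$, and let $\cY$ be any element of $\sd$. Recovery is exact with high probability in each of the following cases.
\begin{itemize}
\item[(a)] The sampling rate and the penalty satisfy
\[
(1-2\gamma)^2\rho\ge C_0\Big[n\|\cY\|_\infty^2+\Big(\vartheta(\cY)+\frac1n\Big)\ell\Big],\qquad
\frac{4\|\cY\|_\infty}{(1-2\gamma)\rho}\le\lambda\le\frac{c_0}{\sqrt{\rho n}}.
\]
The first condition ensures that $\lambda=c_0/\sqrt{\rho n}$ is admissible.
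\item[(b)] The penalty is $\lambda=\lambda_*$, and
\[
(1-2\gamma)^2\rho\ge C_0\Big[K\gamma(n+\ell)\|\cY\|_\infty^2+\big(\phi^2\|\cY\|_{\infty,2}^2+\phi\|\cY\|_\infty\big)\ell\Big].
\]
\end{itemize}
\end{theorem}

For wavelet transforms $K$ is large but $\beta$ is small. At a fixed positive corruption rate we still obtain a two-sided statement.

\begin{corollary}\label{wave}
Let $\nu=\min_{\cY\in\sd}\|\cY\|_\infty$, and suppose that the ranks of the transformed slices of $\cL_0$ sum to at least $n_3$. If $(1-2\gamma)^2\rho\ge C\beta n\nu^2\log N$, then recovery with $\lambda=c_0/\sqrt{\rho n}$ is exact with high probability. If $(1-2\gamma)^2\rho\le\gamma n\nu^2/6000$, then it fails as in Theorem \ref{main}(ii).
\end{corollary}

To compare with earlier work, let $\mu_0,\mu_1\ge1$ be the smallest numbers such that, for all $i$ and $j$,
\[
\frac1{n_3}\sum_t\|\hat{\mathcal U}^{(t)}(i,:)\|_2^2\le\frac{\mu_0r}{n_1},\qquad
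\frac1{n_3}\sum_t\|\hat{\mathcal V}^{(t)}(j,:)\|_2^2\le\frac{\mu_0r}{n_2},\qquad
\|\UV\|_\infty^2\le\frac{\mu_1r}{n_1n_2}.
\]

\begin{corollary}\label{inc}
Recovery is exact with high probability if
\[
(1-2\gamma)^2\rho\ge\frac{C(K\mu_0\log N+\mu_1)r}{n_{(2)}}\quad\text{and}\quad\lambda=\frac{c_0}{\sqrt{\rho n}},
\]
and also if $(1-2\gamma)^2\rho\ge CK(\mu_0\log N+\gamma\mu_1)r/n_{(2)}$ and $\lambda=\lambda_*$.
\end{corollary}

\begin{remark}
The incoherence parameter of \cite{JN}, where $K=1$, is $\mu=\max(\mu_0,\mu_1)$. With the unitary normalization and the column basis of \cite{SNZ}, the parameter there is $\mu=n_3\max(\mu_0,\mu_1)$. In both cases Corollary \ref{inc} applies as soon as
\[
r\le\frac{c\,(1-2\gamma)^2\rho\,n_{(2)}}{\mu\log N}.
\]
Those papers require $r\le cn_{(2)}/(\mu\log^2N)$ and small $\gamma$, and they leave the dependence on $\rho$ implicit. For $n_3=1$ and $\gamma=0$, Corollary \ref{inc} gives back the rate of \cite{Hariri,Yan}.
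\end{remark}

\begin{remark}
In \cite{SNZ} the set $\Omega$ is uniform among the sets of cardinality $m=\rho n_1n_2n_3$. This is our model conditioned on $|\Omega|=m$. Since $m$ is the mode of $|\Omega|$, that event has probability at least $1/(N^2+1)$. All our sufficient conditions therefore hold in that model too, with failure probability $CN^{-16}$.
\end{remark}

The proof of Theorem \ref{suff} has two probabilistic ingredients. The first is a uniform lower bound for the $\ell_1$ mass of a perturbation on the clean entries minus its mass on the corrupted ones. It uses symmetrization and contraction, as in the sampling of subspaces of $\ell_1$ \cite{Tal,CP}. The second, needed for small $\gamma$, is a version of the golfing scheme of Gross \cite{Gross} in which the residual is clipped before it is sampled. The use of $\|\cdot\|_{\infty,2}$ there follows \cite{Chen}. Theorem \ref{main}(ii) comes from a separation argument. The details are in Appendices B and C.

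\section{Examples}\label{sec4}

In this section $n_1=n_2=n$. The proofs are in Appendix D.

\subsection{Positive Semidefinite Slices}

\begin{proposition}\label{psd}
Suppose that every transformed slice of $\cL_0$ is Hermitian positive semidefinite of rank $r$.
\begin{itemize}
\item[(i)] We have $\mu_1\ge r$ for every unitary transform, and $\mu_1\ge rn_3$ for the Fourier transform.
\item[(ii)] Let $\bPhi$ be any unitary matrix and $\phi^2\log N\le r\le n/3$. Let the ranges of the slices be independent uniformly distributed subspaces of $\C^n$, independent of $(\Omega,\Lambda)$. If $(1-2\gamma)^2\rho\ge Cr\log N/n$, then recovery with $\lambda=c_0/\sqrt{\rho n}$ is exact with high probability.
\end{itemize}
\end{proposition}

Consider the Fourier transform and a fixed $\gamma\in(0,1/2)$. By (i), any guarantee that asks for $\rho\ge c\mu_1r/n$ needs at least of order $r^2nn_3^2$ entries, whatever its logarithmic factors. It is limited to $r=O(\sqrt{n/n_3})$, and it is empty when $n_3\gg n$. By (ii), $O(rnn_3\log N)$ entries suffice, which is within a factor $O(\log N)$ of the number of parameters, and the rank may be of order $n/\log N$.

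\subsection{Sharpness of the Two Bounds}

\begin{proposition}\label{sharp}
Let $\bPhi$ be the Fourier transform.
\begin{itemize}
\item[(i)] Let the first frontal slice of $\cL_0$ consist of ones, and let the others vanish. Then $r=\mu_0=1$ and $\gamma n_3/n\le\kappa_\gamma(\cL_0)\le(\gamma n_3+2)/n$. If $\ell\le\min(\gamma n_3,n)$, then recovery with $\lambda_*$ is exact with high probability as soon as $(1-2\gamma)^2\rho\ge C\kappa_\gamma(\cL_0)$.
\item[(ii)] Let all entries of $\cL_0$ equal one, and let $n_3\le n$. If $\rho\le\kappa_\gamma(\cL_0)\log N/24$, then with probability at least $1-e^{-\sqrt n}$ the pair $(\cL_0,\cE_0)$ is not a minimizer for any $\lambda$.
\end{itemize}
\end{proposition}

Thus the logarithm can neither be added to Theorem \ref{main}(ii) nor be removed from Theorem \ref{main}(i). The first example also shows that standard incoherence is not enough: when $\gamma n_3\ge6000n$, the program fails on a tensor with $r=\mu_0=1$ even if every entry is observed.

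\section{Concluding Remarks}\label{sec5}

We have shown that the success of \eqref{prog} is governed by the most evenly spread subgradient at $\cL_0$, which can be very different from $\UV$. For transforms with bounded $K$, this locates the recovery threshold of every tensor up to one logarithmic factor. For other transforms our upper and lower bounds differ by a further factor $K$, or by $\beta/\gamma$ in the setting of Corollary \ref{wave}. The lower bounds concern the program \eqref{prog}, not all estimators. Finally, $\bPhi$ is fixed before sampling, so transforms computed from the same observations are not covered.

\section*{Appendix A. Proof of Lemma \ref{geom}}

Let $u,v$ be a pair of singular vectors of $\hat\cL_0^{(t)}$ with a positive singular value. The definition of $\sd$ forces $\re(u^H\hat\cY^{(t)}v)=1$, hence $\hat\cY^{(t)}v=u$ and $(\hat\cY^{(t)})^Hu=v$. So $u$ lies in the range of $\bP_t$, and $\PTc\cL_0=0$.

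By duality there is $\cW=\PTc\cW$ with $\|\cW\|\le1$ and $\ip\cW\cH=\nn{\PTc\cH}$. The transformed slices of $\cY+\cW/2$ are
\[
\bP_t\hat\cY^{(t)}\bQ_t+(\bI-\bP_t)\big(\hat\cY^{(t)}+\tfrac12\hat\cW^{(t)}\big)(\bI-\bQ_t).
\]
The two terms have orthogonal row spaces and orthogonal column spaces, and each has norm at most one. Thus $\|\cY+\cW/2\|\le1$. Pairing this tensor with $\cL_0+\cH$ gives \eqref{subgrad}.

For $a=(i,j,k)$, the $t$-th transformed slice of $\PT e_a$ is the orthogonal sum
\begin{equation}\label{PTe}
\bPhi_{tk}\big(\bP_te_ie_j^T(\bI-\bQ_t)+e_ie_j^T\bQ_t\big).
\end{equation}
This gives $\|\PT e_a\|_F^2\le\vartheta(\cY)$. Since $\bP_t\preceq4\hat\cY^{(t)}(\hat\cY^{(t)})^H$, and likewise for $\bQ_t$,
\begin{equation}\label{lev}
(\bP_t)_{ii}\le4\sum_j|\hat\cY^{(t)}_{ij}|^2,\qquad(\bQ_t)_{jj}\le4\sum_i|\hat\cY^{(t)}_{ij}|^2 .
\end{equation}
Multiply by $|\bPhi_{tk}|^2$ and sum over $t$. The bound $|\bPhi_{tk}|\le\phi$ gives the first estimate for $\vartheta(\cY)$. The definition of $\beta$, applied to each tube of $\cY$, gives the second. \qed

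\section*{Appendix B. Proof of Theorem \ref{suff}}

Fix $\cY\in\sd$ and the projections of Definition \ref{defT}. Write $\vartheta=\vartheta(\cY)$ and $\theta=8\phi^2\|\cY\|_{\infty,2}^2$. By Lemma \ref{geom}, $|\ip{e_a}{\PT e_{a'}}|\le\vartheta\le\theta$ for all $a,a'$. Also $\theta\ge1/N$, because $\|\cY\|_F\ge1$ and $\phi^2\ge1/n_3$.

\subsection*{Sampling Scheme and Optimality Condition}

Let $\xi_a$ equal $1$ on $\Omega\setminus\Lambda$, $-1$ on $\Lambda$, and $0$ elsewhere. These variables are i.i.d.\ with mean $\alpha=(1-2\gamma)\rho$. A feasible pair $(\cL_0+\cH,\cE)$ has $\PO\cE=\cE_0-\PO\cH$, so
\[
\|\cE\|_1\ge\|\cE_0\|_1+\sum_a\xi_a|\cH_a|+\|\cE-\PO\cE\|_1 .
\]
By \eqref{subgrad}, recovery is therefore exact whenever
\begin{equation}\label{J}
J(\cH):=\lambda\sum_a\xi_a|\cH_a|+\tfrac12\nn{\PTc\cH}-|\ip\cY\cH|>0\qquad\text{for all }\cH\ne0.
\end{equation}

\subsection*{Probabilistic Tools}

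Put $p=20\ell$ and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $N^{-20}$. The $L^p$ norm of a maximum of at most $3N^2$ variables is at most twice the largest of their $L^p$ norms. We use four known inequalities.

\begin{itemize}
\item[(T1)] \emph{Talagrand's inequality in moment form} \cite[Proposition 3.1]{GLZ}. Let $X_a$ be independent centered vectors in a finite-dimensional normed space with $\|X_a\|\le R$. Let $v=\sup\sum_a\E|f(X_a)|^2$, where $f$ ranges over the linear functionals of norm one. Then $S=\|\sum_aX_a\|$ satisfies $\|S\|_{L^p}\le C(\E S+\sqrt{vp}+Rp)$.
\item[(T2)] \emph{Gaussian matrices} (\cite[Theorem 3.1]{BvH} and Gaussian concentration). The spectral norm of an $n_1\times n_2$ matrix with independent $N(0,v_{ij})$ entries has $L^p$ norm at most
$C(\max_i\sum_jv_{ij}+\max_j\sum_iv_{ij}+p\max_{i,j}v_{ij})^{1/2}$. Here we use $p\ge\log n$.
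\item[(T3)] \emph{Matrix Freedman inequality} \cite[Corollary 1.3]{Tropp}. Suppose that a $d_1\times d_2$ matrix martingale starts at zero, its increments have norm at most $R$, and both predictable quadratic variations have norm at most $v$. Then its norm exceeds $x$ with probability at most $(d_1+d_2)\exp(-x^2/(2v+2Rx/3))$.
\item[(T4)] \emph{Contraction} \cite[Theorem 4.12]{LT}. Let $\varepsilon_a$ be independent random signs, let $f_a:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $f_a(0)=0$, and let $\chi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. For suprema over a bounded set of real vectors $x$,
$\E\chi(\frac12\sup_x|\sum_a\varepsilon_af_a(x_a)|)\le\E\chi(\sup_x|\sum_a\varepsilon_ax_a|)$.
\end{itemize}

\subsection*{Auxiliary Lemmas}

A \emph{sign tensor of density $u$} is a tensor $\cG$ with independent symmetric entries in $\{0,\pm1\}$ and $\PP(\cG_a\ne0)\le u$. Put
\[
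B(u)=\sqrt{un}+\min\{\sqrt\ell,\ \sqrt{u\ell}+\phi\ell\}.
\]

\begin{lemma}\label{noise}
If $\cG$ is a sign tensor of density $u$, then the $L^p$ norms of $\|\PT\cG\|_\infty$, $\|\PT\cG\|_{\infty,2}$ and $\|\cG\|$ are at most
\[
C(\sqrt{u\vartheta\ell}+\vartheta\ell),\qquad C(\sqrt{u\vartheta N}+\sqrt{u\ell}+\sqrt\vartheta\,\ell),\qquad CB(u),
\]
respectively.
\end{lemma}

\begin{proof}
For one entry of $\PT\cG=\sum_a\cG_a\PT e_a$, apply (T1) with $R=\vartheta$ and $(\E S)^2\le v\le u\vartheta$. A horizontal or lateral slice has at most $N$ entries, so for such a slice (T1) applies with $R=\sqrt\vartheta$, $v\le u$ and $(\E S)^2\le u\vartheta N$. Taking maxima gives the first two bounds.

For the third, Jensen's inequality lets us replace $\cG_a$ by $\sqrt{\pi/2}\,|\cG_a|g_a$ with independent standard Gaussians $g_a$. Condition on the $|\cG_a|$. The real and the imaginary part of the $t$-th transformed slice then each have independent Gaussian entries, with variances at most $\pi/2$ times
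\[
v_{ijt}=\sum_k|\bPhi_{tk}|^2|\cG_{ijk}|\le1 .
\]
By (T1), a sum of independent variables in $[0,\phi^2]$ whose mean is at most $x$ has $L^p$ norm at most $C(x+\phi^2\ell)$. Use this with $x=un$ for $\sum_jv_{ijt}$ and $\sum_iv_{ijt}$, and with $x=u$ for $v_{ijt}$. Then (T2) bounds the $L^p$ norm of $\|\cG\|$ by $C(un+\phi^2\ell+\ell\min\{1,u+\phi^2\ell\})^{1/2}\le CB(u)$.
\end{proof}

\begin{lemma}\label{contr}
Let $\mathsf n$ be a norm on $\C^{n_1\times n_2\times n_3}$ with dual norm $\mathsf n^*$. Let $\cG$ be a sign tensor, let $c_a\in[0,1]$ be fixed, and let $\chi$ be as in (T4). Then
\[
\E\chi\Big(\frac1\pi\sup_{\mathsf n(\cH)\le1}\Big|\sum_ac_a\cG_a|\cH_a|\Big|\Big)\le\E\chi\big(\mathsf n^*(\cG)\big).
\]
\end{lemma}

\begin{proof}
We have $|z|=\frac14\int_0^{2\pi}|\re(e^{\mathrm i\psi}z)|\,d\psi$, and the unit ball of $\mathsf n$ is invariant under $\cH\mapsto e^{\mathrm i\psi}\cH$. So the supremum is at most $\frac\pi2\sup_{\mathsf n(\cH)\le1}|\sum_ac_a\cG_a|\re\cH_a||$. Condition on the $|\cG_a|$, and apply (T4) with $x_a=|\cG_a|\re\cH_a$ and $f_a(x)=c_a|x|$.
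\end{proof}

\begin{lemma}\label{l1}
If $(1-2\gamma)^2\rho\ge C\vartheta\ell$, then with probability at least $1-N^{-20}$,
\[
\sum_a\xi_a|\cH_a|\ge\frac\alpha2\|\cH\|_1-C_1B(\rho)\nn{\PTc\cH}\qquad\text{for all }\cH,
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
Put $A=\sqrt{\rho\vartheta\ell}+\vartheta\ell$ and $\mathsf n(\cH)=A\|\cH\|_1+B(\rho)\nn{\PTc\cH}$. Let $\cG_a=\varepsilon_a\xi_a$, which is a sign tensor of density $\rho$. The identity
\begin{equation}\label{split}
\ip\cG\cH=\ip{\PT\cG}\cH+\ip\cG{\PTc\cH}
\end{equation}
gives $\mathsf n^*(\cG)\le\|\PT\cG\|_\infty/A+\|\cG\|/B(\rho)$. By symmetrization and Lemmas \ref{contr} and \ref{noise},
\[
\Big\|\sup_{\mathsf n(\cH)\le1}\Big|\sum_a(\xi_a-\alpha)|\cH_a|\Big|\Big\|_{L^p}\le2\pi\|\mathsf n^*(\cG)\|_{L^p}\le C .
\]
So $\sum_a\xi_a|\cH_a|\ge\alpha\|\cH\|_1-C_1\mathsf n(\cH)$ for all $\cH$, with the stated probability. The hypothesis reads $\alpha^2\ge C\rho\vartheta\ell$. Since $\alpha\le\rho$, it implies $C_1A\le\alpha/2$ when $C$ is large.
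\end{proof}

Apply this lemma without corruptions to a set $\Gamma\sim\mathrm{Ber}(q)$ with $q\ge C\theta\ell$. Since $B(q)\le\sqrt n+\sqrt\ell\le2N\phi\ell$, we obtain with probability at least $1-N^{-20}$ the crude bound
\begin{equation}\label{crude}
\|\cH\|_1\le\frac{CN}q\big(\|\Pg\cH\|_1+\phi\ell\,\nn{\PTc\cH}\big)\qquad\text{for all }\cH.
\end{equation}

\subsection*{A Clipped Golfing Scheme}

\begin{lemma}\label{golf}
Let $\cZ$ be a fixed tensor and $\Gamma\sim\mathrm{Ber}(q)$ with $q\ge C\theta\ell$. With probability at least $1-3N^{-20}$, for all $\cH$,
\[
|\ip\cZ\cH|\le\frac{C\|\cZ\|_\infty}q\|\Pg\cH\|_1+C\phi\Big(\|\cZ\|_{\infty,2}\sqrt{\frac\ell q}+\|\cZ\|_\infty\frac\ell q\Big)\nn{\PTc\cH}.
\]
\end{lemma}

\begin{proof}
We may assume $y=\|\cZ\|_\infty>0$. Put
\[
w=\|\cZ\|_{\infty,2}+y\sqrt{\ell/q},\qquad M=\lceil600\ell\rceil,\qquad q_0=q/M,\qquad\epsilon=\theta/q_0 .
\]
The hypothesis gives $\epsilon\le10^{-3}$.

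\emph{Step 1: construction.} Consider three families of index sets, called groups: the singletons, the horizontal slices and the lateral slices. Each index lies in one group of each family. Give a group $g$ the scale $\sigma_g=y/\ell$ in the first family and $\sigma_g=w/\ell$ in the other two. For a tensor $\cA$ define
\[
x_g(\cA)=\frac{\|\mathcal P_g\cA\|_F}{\sigma_g},\qquad z_a=\max_{g\ni a}x_g(\cA),\qquad m_a=\max(1,z_a),\qquad\mathrm{clip}(\cA)_a=\frac{\cA_a}{m_a}.
\]
Then $x_g(\mathrm{clip}(\cA))\le1$ for every $g$.

Let $\Gamma_1,\dots,\Gamma_M$ be independent $\mathrm{Ber}(q_0)$ sets. Their union has rate at most $q$, so we may assume that it is contained in $\Gamma$. Let $R_{s,a}=1$ if $a\in\Gamma_1\cup\dots\cup\Gamma_{s-1}$, and $R_{s,a}=\mathbf 1\{a\in\Gamma_s\}/q_0$ otherwise. Given the earlier sets, the variables $\omega_{s,a}=1-R_{s,a}$ are independent and centered, with modulus and variance at most $1/q_0$. Starting from $\cZ_0=\cZ$, define
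\[
\cF_s=\mathrm{clip}(\cZ_{s-1}),\qquad\Delta_s=\sum_a\omega_{s,a}(\cF_s)_ae_a,\qquad\cZ_s=\cZ_{s-1}-\cF_s+\PT\Delta_s .
\]
Summing over $s$ yields
\begin{equation}\label{decomp}
\cZ=\cW+\PTc\sum_{s=1}^M\Delta_s+\cZ_M,\qquad\text{where }\cW_a=\sum_{s=1}^MR_{s,a}(\cF_s)_a .
\end{equation}
The tensor $\cW$ is supported in $\Gamma$, and $\|\cW\|_\infty\le(1/q_0+M)y/\ell\le Cy/q$.

Represent $\sum_s\Delta_s$ by the block diagonal matrix of its transformed slices, and reveal the $\omega_{s,a}$ one at a time. The matrix of $e_{ijk}$ has blocks $\bPhi_{tk}e_ie_j^T$. So the increments have norm at most $\phi y/(\ell q_0)\le C\phi y/q$. Both quadratic variations are diagonal, with entries at most $M\phi^2(w/\ell)^2/q_0\le C\phi^2w^2/q$. By (T3), with probability at least $1-N^{-20}$,
\begin{equation}\label{freed}
\Big\|\sum_s\Delta_s\Big\|\le C\phi\big(w\sqrt{\ell/q}+y\ell/q\big).
\end{equation}
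It remains to show that $\cZ_M$ is negligible.

\emph{Step 2: clipping decreases a potential.} Let $h(x)=(\cosh x-1)/x^2$ and $f(x)=\sinh x/x$. Both are increasing on $[0,\infty)$, with $h(0)=1/2$ and $f(0)=1$. Define
\[
\Psi(\cA)=\sum_g\sigma_g^2\big(\cosh x_g(\cA)-1\big)=\sum_a|\cA_a|^2\sum_{g\ni a}h(x_g(\cA))\ge\tfrac32\|\cA\|_F^2 .
\]
Let $\cF=\mathrm{clip}(\cA)$, $x_g=x_g(\cA)$ and $x_g'=x_g(\cA-\cF)$. Then $x_g-1\le x_g'\le x_g$ and
\[
\sigma_g^2(x_g^2-x_g'^2)=\sum_{a\in g}|\cA_a|^2\big(1-(1-1/m_a)^2\big)\ge\sum_{a\in g}|\cA_a|^2/m_a .
\]
The function $x\mapsto\cosh\sqrt x$ is convex, and $(\log f)'\le1$. Hence
\[
\cosh x_g-\cosh x_g'\ge\tfrac12f(x_g')(x_g^2-x_g'^2)\ge\tfrac1{2e}f(x_g)(x_g^2-x_g'^2).
\]
Also $f(z)/\max(1,z)\ge h(z)$, because $\cosh z-1\le\min(1,z)\sinh z$. Therefore
\begin{equation}\label{drift}
\Psi(\cA)-\Psi(\cA-\cF)\ge\frac1{2e}\sum_a|\cA_a|^2\frac{f(z_a)}{m_a}\ge\frac1{2e}\sum_a|\cA_a|^2h(z_a)\ge\frac{\Psi(\cA)}{6e}\ge\frac{\Psi(\cA)}{17}.
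\end{equation}

\emph{Step 3: the effect of sampling.} Condition on the first $s-1$ sets, and write $\cA=\cZ_{s-1}$ and $\cF=\cF_s$. For a group $g$ put
\[
X_{g,a}=\sigma_g^{-1}\omega_{s,a}\cF_a\,\mathcal P_g\PT e_a,\qquad v_g=\sum_a\E\|X_{g,a}\|_F^2 .
\]
We claim that
\begin{equation}\label{var}
\|X_{g,a}\|_F\le1,\qquad v_g\le\epsilon,\qquad\sum_g\sigma_g^2v_g\le3\epsilon\|\cF\|_F^2\le2\epsilon\Psi(\cA).
\end{equation}
The last claim follows from $\sum_g\|\mathcal P_g\PT e_a\|_F^2\le3\theta$. For a singleton $g=\{a'\}$, the first two follow from $|\cF_a|\le\sigma_g$, $|\ip{e_{a'}}{\PT e_a}|\le\theta$ and $\|\PT e_{a'}\|_F^2\le\theta$. For a slice,
\[
\|X_{g,a}\|_F\le\frac{y\sqrt\theta}{wq_0}\le\sqrt{\frac{\epsilon M}\ell}\le1 .
\]
If $g$ is the horizontal slice with index $i'$ and $a=(i,j,k)$, then \eqref{PTe} gives
\[
\|\mathcal P_g\PT e_a\|_F^2\le\phi^2\sum_t\big(|(\bP_t)_{i'i}|^2+\mathbf 1\{i=i'\}(\bQ_t)_{jj}\big).
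\]
Multiply by $|\cF_a|^2$ and sum over $a$. Every horizontal slice of $\cF$ has norm at most $\sigma_g$, so \eqref{lev} yields
\[
v_g\le\frac{\phi^2}{q_0}\Big(\sum_t(\bP_t)_{i'i'}+\max_j\sum_t(\bQ_t)_{jj}\Big)\le\frac\theta{q_0}=\epsilon .
\]
Lateral slices are symmetric, and \eqref{var} follows.

We now use an estimate of Pinelis \cite{Pin}. If $X$ is a centered vector in a Euclidean space with $\|X\|\le1$, and $z$ is fixed, then
\[
\E\cosh\|z+X\|\le(1+\E\|X\|^2)\cosh\|z\|.
\]
Indeed, the Hessian of $\cosh\|z\|$ has norm $\cosh\|z\|$. The second derivative of $\tau\mapsto\cosh\|z+\tau X\|$ is thus at most $e^\tau\|X\|^2\cosh\|z\|$ for $\tau\geq0$, and Taylor's formula applies with $\int_0^1(1-\tau)e^\tau d\tau<1$.

Adding the vectors $X_{g,a}$ one at a time gives $\E\cosh x_g(\cZ_s)\le e^{v_g}\cosh x_g'\le(1+2v_g)\cosh x_g'$. By \eqref{drift} and \eqref{var}, the conditional expectation satisfies
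\[
\E\Psi(\cZ_s)\le(1+2\epsilon)\Psi(\cA-\cF)+2\sum_g\sigma_g^2v_g\le\Big(\frac{16}{17}+6\epsilon\Big)\Psi(\cA)\le0.95\,\Psi(\cZ_{s-1}).
\]

\emph{Step 4: conclusion.} Since $x_g(\cZ_0)\le\ell$, we have $\Psi(\cZ_0)\le3h(\ell)\|\cZ\|_F^2\le\frac32N^3y^2$. Since $0.95^M\le N^{-30}$, it follows that $\E\|\cZ_M\|_F^2\le N^{-27}y^2$. So $\|\cZ_M\|_\infty\le y/N$ with probability at least $1-N^{-25}$. Now pair \eqref{decomp} with $\cH$. Bound the first term by $\|\cW\|_\infty\|\Pg\cH\|_1$, the second by \eqref{freed}, and the third by $(y/N)\|\cH\|_1$ and \eqref{crude}.
\end{proof}

\subsection*{Proof of Part (a)}

In both parts we choose $c_0$ small first and $C_0$ large afterwards. The hypothesis gives $\rho n\ge\ell$, so $B(\rho)\le2\sqrt{\rho n}$. On the event of Lemma \ref{l1},
\begin{equation}\label{Jl1}
J(\cH)\ge\Big(\frac{\lambda\alpha}2-\|\cY\|_\infty\Big)\|\cH\|_1+\Big(\frac12-C_1\lambda B(\rho)\Big)\nn{\PTc\cH}.
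\end{equation}
For $\lambda$ in the stated interval and $c_0\le1/(8C_1)$, both coefficients are positive, and \eqref{J} holds. The interval is nonempty when $C_0\ge16/c_0^2$. \qed

\subsection*{Proof of Part (b)}

The hypothesis implies
\begin{equation}\label{cons}
\|\cY\|_\infty B_*\le2\alpha/\sqrt{C_0},\qquad\theta\ell\le8(1-2\gamma)^2\rho/C_0 .
\end{equation}
If $\gamma>1/4$, then $B(\rho)\le3B_*$. Lemma \ref{l1} applies, and both coefficients in \eqref{Jl1} are positive for $\lambda=\lambda_*$.

Now let $\gamma\le1/4$ and $q=\rho/2$. Take $\Gamma\sim\mathrm{Ber}(q)$ and an independent sign tensor $\cG$ whose entries equal $1$ and $-1$ with probability $\gamma\rho/(1-q)$ each. It has density $u=4\gamma\rho\le\rho$. Define $\xi_a'=1$ on $\Gamma$ and $\xi_a'=\cG_a$ elsewhere. Then
\[
\PP(\xi_a'=-1)=\gamma\rho,\qquad\PP(\xi_a'=1)=q+\gamma\rho\le(1-\gamma)\rho .
\]
So we can couple the variables in such a way that $\xi_a\ge\xi_a'$ for all $a$. This pairing of corrupted with clean entries is related to the derandomization in \cite[Theorem 2.3]{CLMW}.

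By Lemma \ref{noise}, \eqref{cons} and $\phi^2N=Kn$, with probability at least $1-3N^{-20}$ we have
\[
\|\PT\cG\|_\infty\le\frac{Cq}{\sqrt{C_0}},\qquad
\phi\|\PT\cG\|_{\infty,2}\sqrt{\frac\ell q}\le C(\sqrt{Kun}+\phi\ell)\le CB_*,\qquad\|\cG\|\le CB_* .
\]
Condition on $\cG$, apply Lemma \ref{golf} to $\cZ=\PT\cG$, and use \eqref{split}. We obtain a universal $C_2\ge1$ such that, for all large $C_0$, with probability at least $1-6N^{-20}$,
\begin{equation}\label{lin}
|\ip\cG\cH|\le\mathsf n_\Gamma(\cH):=\tfrac1{20}\|\Pg\cH\|_1+C_2B_*\nn{\PTc\cH}\qquad\text{for all }\cH.
\end{equation}

Next we replace $\cH_a$ by $|\cH_a|$ on the left. Let $\mathsf A$ be the event \eqref{crude}, which depends only on $\Gamma$. Since $q\ge\theta\ge1/N$, on $\mathsf A$ we have $\|\cH\|_1\le CN^2\mathsf n_\Gamma(\cH)$. There $\mathsf n_\Gamma$ is a norm, and $\mathsf n_\Gamma^*(\cG)\le CN^2$. Put
\[
V=\sup_{\mathsf n_\Gamma(\cH)\le1}\Big|\sum_{a\notin\Gamma}\cG_a|\cH_a|\Big| .
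\]
Apply Lemma \ref{contr} conditionally on $\Gamma$, with $c_a=\mathbf 1\{a\notin\Gamma\}$ and $\chi(x)=(x-1)_+$. Together with \eqref{lin}, this gives
\[
\PP(\mathsf A\cap\{V>2\pi\})\le\E\big[\mathbf 1_{\mathsf A}\,(\mathsf n_\Gamma^*(\cG)-1)_+\big]\le CN^2\cdot6N^{-20}.
\]
Hence, with high probability, $\mathsf A$ holds and for all $\cH$
\[
\sum_a\xi_a|\cH_a|\ge\|\Pg\cH\|_1-2\pi\mathsf n_\Gamma(\cH)\ge\tfrac12\|\Pg\cH\|_1-2\pi C_2B_*\nn{\PTc\cH}.
\]

Take $c_0\le1/(16\pi C_2)$, and apply Lemma \ref{golf} once more, to $\cZ=\cY$. By the hypothesis and \eqref{cons}, for large $C_0$ it gives
\[
|\ip\cY\cH|\le\tfrac14\lambda_*\|\Pg\cH\|_1+\tfrac18\nn{\PTc\cH}\qquad\text{for all }\cH,
\]
with high probability. The last two displays yield $J(\cH)\ge\frac14\lambda_*\|\Pg\cH\|_1+\frac14\nn{\PTc\cH}$. On $\mathsf A$ this is positive for every $\cH\ne0$, so \eqref{J} holds. \qed

\section*{Appendix C. Proofs of Theorem \ref{main} and the Corollaries}

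\subsection*{Proof of Theorem \ref{main}(i)}

Let $\cY$ attain the minimum in \eqref{kappa}. We have $n+\ell\le2n\ell$, $\phi^2=K/n_3$ and $\phi\le K/\sqrt{n_3}$. So the bracket in Theorem \ref{suff}(b) is at most $2K\ell\kappa_\gamma(\cL_0)$. \qed

\subsection*{Proof of Theorem \ref{main}(ii)}

The tensor $\cS$ will have entries of modulus one. Suppose that $(\cL_0,\mathcal P_\Lambda\cS)$ is a minimizer for some $\lambda>0$. Then $\cH=0$ minimizes $\nn{\cL_0+\cH}+\lambda\|\cE_0-\PO\cH\|_1$. By the sum rule for subdifferentials, there is a tensor $\cW$ with
\begin{equation}\label{cert}
\cW\in\sd,\qquad\cW=\PO\cW,\qquad\|\cW\|_\infty\le\lambda,\qquad\cW_a=\lambda\cS_a\ \text{ for }a\in\Lambda.
\end{equation}
We show that, with probability at least $1/3$, no pair $(\lambda,\cW)$ satisfies \eqref{cert}.

From $\|\cW\|\le1$ we get $\|\cW\|_\infty\le\|\cW\|_{\infty,2}\le\sqrt{n_3}$. Since $|\cW_a|=\|\cW\|_\infty$ on $\Lambda$, we also get
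\[
\max(|\Lambda|,1)\,\|\cW\|_\infty^2\le\|\cW\|_F^2\le n_{(2)}n_3 .
\]
Let $\mathsf B$ be the event $\max(|\Lambda|,1)\ge\gamma\rho n_1n_2n_3/40$. It is certain if $\E|\Lambda|\le40$. Otherwise Chernoff's bound gives $\PP(\mathsf B)\ge1-e^{-5}>0.99$. On $\mathsf B$, every solution of \eqref{cert} satisfies
\[
\|\cW\|_\infty\le b:=\min\Big\{\sqrt{n_3},\ \sqrt{40/(\gamma\rho n)}\Big\},
\]
where $b=\sqrt{n_3}$ if $\gamma=0$.

\emph{Case $\gamma\le1/4$.} Let $\mathfrak K=\{\cY:\|\cY\|_\infty\le2\rho b,\ \|\cY\|_{\infty,2}\le2\sqrt{\rho n_3}\}$. On $\mathfrak K$ the objective in \eqref{kappa} is at most
\[
160\rho+4\rho+2\rho\le664(1-2\gamma)^2\rho<\kappa_\gamma(\cL_0).
\]
So the compact convex sets $\mathfrak K$ and $\sd$ are disjoint. Hence there is a deterministic $\cH\ne0$ with
\begin{equation}\label{sep}
\re\ip\cW\cH>d:=\max_{\cY\in\mathfrak K}\re\ip\cY\cH\qquad\text{for all }\cW\in\sd .
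\end{equation}
The set $\mathfrak K$ is an intersection of three norm balls, so its support function is the infimal convolution of the three dual norms. Thus $\cH=\cH_1+\cH_2+\cH_3$ with
\[
d=2\rho b\|\cH_1\|_1+2\sqrt{\rho n_3}\Big(\sum_i\|\cH_2(i,:,:)\|_F+\sum_j\|\cH_3(:,j,:)\|_F\Big).
\]
On $\mathsf B$, a solution of \eqref{cert} satisfies $\re\ip\cW\cH\le R$, where
\[
R=b\|\PO\cH_1\|_1+\sqrt{n_3}\Big(\sum_i\|(\PO\cH_2)(i,:,:)\|_F+\sum_j\|(\PO\cH_3)(:,j,:)\|_F\Big).
\]
Jensen's inequality gives $\E R\le d/2$, so $\PP(R\le d)\ge1/2$. By \eqref{sep}, there is no solution on $\mathsf B\cap\{R\le d\}$, an event of probability at least $0.49$. Any $\cS$ with entries of modulus one works in this case.

\emph{Case $\gamma>1/4$.} Every $\cY\in\sd$ satisfies $1\le\|\cY\|_F\le n\sqrt{n_3}\|\cY\|_\infty$. So the second and third terms in \eqref{kappa} are each at most $n\|\cY\|_\infty^2$, and $\kappa_\gamma(\cL_0)\le9\gamma n\|\cY\|_\infty^2$. If $\|\cY\|_\infty\le4\alpha b$, this would give $\kappa_\gamma(\cL_0)\le5760(1-2\gamma)^2\rho$, contrary to the hypothesis. By separation there is a deterministic $\cH$ with
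\begin{equation}\label{sep2}
\re\ip\cW\cH>4\alpha b\|\cH\|_1\qquad\text{for all }\cW\in\sd .
\end{equation}
Choose $\cS_a=-\cH_a/|\cH_a|$, and $\cS_a=1$ where $\cH_a=0$. With $\xi_a$ and $\alpha$ as in Appendix B, a solution of \eqref{cert} satisfies
\[
\re\ip\cW\cH\le\|\cW\|_\infty\sum_a\xi_a|\cH_a| .
\]
We can write $\xi_a=\eta_a+(1-\eta_a)\zeta_a$, where all variables on the right are independent, $\eta_a$ is Bernoulli with mean $\alpha$, and $\zeta_a\in\{0,\pm1\}$ takes each of the values $\pm1$ with probability $\gamma\rho/(1-\alpha)\le1/2$. By Markov's inequality, $\sum_a\eta_a|\cH_a|\le4\alpha\|\cH\|_1$ with probability at least $3/4$. Given the $\eta_a$, the sum $\sum_a(1-\eta_a)\zeta_a|\cH_a|$ is symmetric, so it is nonpositive with probability at least $1/2$. Thus, with probability at least $3/8-0.01>1/3$, the event $\mathsf B$ holds and $\sum_a\xi_a|\cH_a|\le4\alpha\|\cH\|_1$. A solution of \eqref{cert} would then contradict \eqref{sep2}. \qed

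\subsection*{Proofs of Corollaries \ref{wave} and \ref{inc}}

For Corollary \ref{wave}, let $\cY$ attain $\nu$. By Appendix A, $\|\cY\|_F^2$ is at least the sum of the ranks of the transformed slices of $\cL_0$, so $n\nu^2\ge1/n$. By Lemma \ref{geom}, the bracket in Theorem \ref{suff}(a) is then at most $10\beta n\nu^2\ell$. The second claim follows from $\kappa_\gamma(\cL_0)\ge\gamma n\nu^2$.

For Corollary \ref{inc}, take $\cY=\UV$. Then $\bP_t$ and $\bQ_t$ project onto the ranges of $\hat{\mathcal U}^{(t)}$ and $\hat{\mathcal V}^{(t)}$, and $n\|\cY\|_\infty^2\le\mu_1r/n_{(2)}$. Each of the quantities
\[
\frac1n,\qquad\frac{\vartheta(\cY)}2,\qquad\phi^2\|\cY\|_{\infty,2}^2,\qquad\phi\|\cY\|_\infty
\]
is at most $K\mu_0r/n_{(2)}$. For the last one, use $|\cY_{ijk}|\le\phi\sum_t\sqrt{(\bP_t)_{ii}(\bQ_t)_{jj}}$. Now apply the two parts of Theorem \ref{suff}, noting that the hypothesis and $\rho\le1$ force $\ell\le n$. \qed

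\section*{Appendix D. Proofs of Propositions \ref{psd} and \ref{sharp}}

\subsection*{Proof of Proposition \ref{psd}}

Let ${\bf\Pi}_t$ be the orthogonal projection onto the range of $\hat\cL_0^{(t)}$. These are the transformed slices of $\UV$. The sum of the $n$ diagonal tubes of $\UV$ is therefore $r\bPhi^H\mathbf 1$. Now $\|\bPhi^H\mathbf 1\|_\infty\ge1$ for every unitary $\bPhi$, and this norm equals $\sqrt{n_3}$ for the Fourier transform. This proves (i).

For (ii), we cancel the large diagonal by taking
\[
\hat\cY^{(t)}={\bf\Pi}_t-\frac r{n-r}(\bI-{\bf\Pi}_t)=\frac n{n-r}\Big({\bf\Pi}_t-\frac rn\bI\Big).
\]
Since $r/(n-r)\le1/2$, we have $\cY\in\sd$ and $\bP_t=\bQ_t={\bf\Pi}_t$.

For a fixed unit vector $x$, put $D_t=nx^H{\bf\Pi}_tx-r$. The variable $x^H{\bf\Pi}_tx$ is distributed as $g/(g+g')$, where $g,g'$ are independent Gamma variables of shapes $r$ and $n-r$. This ratio is independent of $g+g'$. So $D_t$ is distributed as the conditional expectation of $(1-r/n)g-(r/n)g'$ given the ratio. Jensen's inequality and the bound $-\log(1-s)-s\le s^2$ for $|s|\le1/2$ give $\E e^{sD_t}\le e^{rs^2}$ for $|s|\le1/2$. By independence and Chernoff's bound, for a fixed $z\in\C^{n_3}$,
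\[
\Big|\sum_tz_tD_t\Big|\le C\big(\|z\|_2\sqrt{r\ell}+\|z\|_\infty\ell\big)
\]
with probability at least $1-N^{-20}$.

Recall that $\phi^2\ell\le r$. First take $z_t=\overline{\bPhi_{tk}}$, with $x=e_i$ and $x=(e_i+\omega e_j)/\sqrt2$ for $i\ne j$ and $\omega\in\{\pm1,\pm\mathrm i\}$. Polarization gives $\|\cY\|_\infty\le C\sqrt{r\ell}/n$. Next take $z_t=|\bPhi_{tk}|^2$ and $x=e_i$. Then $\|z\|_2\le\phi$ and $\|z\|_\infty\le\phi^2$, which gives $\vartheta(\cY)\le Cr/n$. At most $CN^2$ events are involved, so both bounds hold with high probability. Theorem \ref{suff}(a) completes the proof. \qed

\subsection*{Proof of Proposition \ref{sharp}}

(i) Every transformed slice of $\cL_0$ is $n_3^{-1/2}\mathbf 1\mathbf 1^T$, so $r=\mu_0=1$. Every subgradient satisfies $\|\cY\|_\infty\ge\nn{\cL_0}/\|\cL_0\|_1=\sqrt{n_3}/n$. The subgradient $\cY=\sqrt{n_3}\cL_0/n$ attains this value and has $\|\cY\|_{\infty,2}^2=n_3/n$. This proves the bounds on $\kappa_\gamma(\cL_0)$. For this $\cY$, the bracket in Theorem \ref{suff}(b) equals $\gamma n_3(n+\ell)/n^2+2\ell/n\le4\gamma n_3/n$.

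(ii) The subgradient $\cY=\cL_0/(n\sqrt{n_3})$ gives $\kappa_\gamma(\cL_0)\le3/N$. Since $\ell\le2\log n$, we have $\rho\le(\log n)/(4N)\le1/2$. The horizontal slices are unobserved independently of one another, each with probability $(1-\rho)^N\ge e^{-2\rho N}\ge n^{-1/2}$. So some horizontal slice is unobserved with probability at least $1-e^{-\sqrt n}$. Setting that slice of $\cL_0$ to zero preserves feasibility and lowers the nuclear norm from $n\sqrt{n_3}$ to $\sqrt{n(n-1)n_3}$. \qed

\end{document}
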